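\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ALGO}{\textsf{AGP-UCB}}

\title{A Short Proof of the Regret Bound for\\ Personalized Optimization with User's Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret bound of Simonetto, Dall'Anese, Monteil and Bernstein for \ALGO. The algorithm maximizes the sum of a known time-varying function and an unknown utility, modeled as a Gaussian process, and it takes only a few optimization steps between observations. The original analysis estimates how the upper confidence bound changes over the whole domain, by means of kernel ridge regression and eigenfunction expansions. We show that only its change at the last sampled point matters, and there a scalar Gaussian update suffices. The spectral assumption on the kernel is no longer needed, and the polylogarithmic remainder in the bound becomes a constant.
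\end{abstract}

\section{Introduction}

A system that serves people, such as a vehicle platoon or a heated building, has to weigh an engineering objective against the comfort of its users. The first is known but drifts in time, while the second has to be learned from noisy feedback. For this setting, Simonetto, Dall'Anese, Monteil and Bernstein~\cite{SDMB} proposed \ALGO, an inexact version of the Gaussian process (GP) upper confidence bound method of~\cite{SKKS}. At each round it builds an optimistic surrogate of the objective and runs a few steps of a linearly convergent method, starting from the previous decision. Their main theorem bounds the regret by that of the exact method, plus a drift term and an $O^*(1)$ remainder.\footnote{$O^*$ hides factors that are polylogarithmic in the horizon $T$.}

The proof in~\cite{SDMB} follows the gap between the maximum of the surrogate and its value at the current decision. Since the maximizer can be anywhere, that proof has to control the change of the surrogate uniformly over the domain. This is its hard step.

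This paper follows the gap between the maximum of the \emph{true objective} and the value of the surrogate at the current decision. The true maximum does not move when feedback arrives. Hence the only change of the surrogate that enters is the one at the starting point of the optimizer, which is the point just sampled. That change is of the order of the posterior variance, and the variances are summed by the information gain.

The contributions are the following.

\noindent$\bullet$ We prove~\cite[Theorem~1]{SDMB} from a union bound, a determinant identity and one scalar recursion. The algorithm, the confidence parameter and the success probability are unchanged. A misprinted exponent in the statement is corrected (Remark~\ref{rem:c1}).

\noindent$\bullet$ We dispense with the assumption that the kernel is non-degenerate and that the posterior admits eigenfunction expansions~\cite[Assumption~5]{SDMB}. The $O^*(1)$ term becomes a deterministic constant, and the bound holds for all horizons at once.

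Several ingredients come from earlier work. The grid argument and the bound on the sum of the variances are due to Srinivas et al.~\cite{SKKS}, and both are proved again here. Unrolling a contraction perturbed by drift is the scheme of~\cite{SDMB}. Splitting the regret at the upper confidence value of the chosen action is a standard device; see Russo and Van Roy~\cite{RVR}. The fact that the sampled point admits a narrower confidence interval than the grid points is exploited by Wang, Wang and Wei~\cite{WWW} for the exact method. What we add is the choice of the quantity in the recursion, together with the resulting one-point estimate.

We know of no other proof of the theorem. Later papers on personalized optimization use different models, namely shape-constrained GPs~\cite{OSD} and parametric utilities~\cite{NSFN}. Inexact maximization of upper confidence bounds is studied in~\cite{KLC,Liu}, where the regret is bounded in terms of the accumulated maximization error. Our argument does not need to estimate that error.

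\smallskip
\noindent{\bf Organization.} Section~\ref{sec:form} recalls the model and the algorithm. Section~\ref{sec:rb} states the bound and two consequences, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\section{Formulation and Approach}\label{sec:form}

Let $D\subset\mathbf{R}^d$ be the decision set. At the sampling times $t_1,t_2,\ldots$ one would like to attain
\[
f_n^*:=\max_{x\in D}f_n(x),\qquad f_n(x):=V(x;t_n)+U(x).
\]
The function $V$ is known and deterministic. The utility $U$ is a sample path of $\mathrm{GP}(0,k)$, with $k(x,x)\le1$ on $D$. A decision $x_n$, which is a function of the earlier observations, produces the feedback $y_n=U(x_n)+\varepsilon_n$. The noises $\varepsilon_n\sim N(0,\sigma^2)$ are independent of each other and of $U$. As in~\cite[Theorem~1]{SDMB}, feedback arrives at every round, so one index $n$ counts both time and data.

Given $\mathbf{y}_n=[y_1,\ldots,y_n]^{\mathsf T}$, the process $U$ is Gaussian with mean and variance~\cite{RW}
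\begin{align}
\mu_n(x)&=\mathbf{k}_n(x)^{\mathsf T}(\mathbf{K}_n+\sigma^2\mathbf{I})^{-1}\mathbf{y}_n,\label{eq:mean}\\
\sigma_n^2(x)&=k(x,x)-\mathbf{k}_n(x)^{\mathsf T}(\mathbf{K}_n+\sigma^2\mathbf{I})^{-1}\mathbf{k}_n(x),\label{eq:var}
\end{align}
where $\mathbf{k}_n(x)=[k(x_i,x)]_{i\le n}$ and $\mathbf{K}_n=[k(x_i,x_j)]_{i,j\le n}$.

\subsection{Description of \ALGO}

The algorithm starts from $x_0\in D$, $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. Round $n$ has three steps.

\medskip\hrule\smallskip
\noindent{\bf[S1]} Form $\hat U_n:=\mu_{n-1}+\sqrt{\beta_n}\,\sigma_{n-1}$ and the surrogate $\varphi_n:=V(\cdot\,;t_n)+\hat U_n$.

\smallskip
\noindent{\bf[S2]} Starting from $x_{n-1}$, run finitely many steps of a method that maximizes $\varphi_n$ over $D$. Implement the resulting point $x_n\in D$.

\smallskip
\noindent{\bf[S3]} Observe $y_n$ and compute $\mu_n,\sigma_n$ from \eqref{eq:mean}--\eqref{eq:var}.
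\smallskip\hrule\medskip

The parameter $\beta_n$ is specified in Theorem~\ref{th:main}. We write $\varphi_n^*:=\max_{x\in D}\varphi_n(x)$; step {\bf[S2]} need not reach this value.

\section{Regret Bounds}\label{sec:rb}

The bounds are expressed through the maximum information gain\footnote{Repeated points are allowed here. This gives the same value as the supremum over $T$ distinct points used in~\cite{SDMB,SKKS}, since $k$ is continuous under Assumption~\ref{as:u} and a convex set with more than one point has no isolated points.}
\[
\gamma_T:=\max_{z_1,\ldots,z_T\in D}\ \tfrac12\log\det\big(\mathbf{I}+\sigma^{-2}[k(z_i,z_j)]_{i,j\le T}\big).
\]

\subsection{Main result}

We keep the first four assumptions of~\cite{SDMB}.

\begin{assumption}\label{as:v}
For every $t$, the function $V(\cdot\,;t)$ is concave on $D$ and has an $L$-Lipschitz gradient. As in~\cite{SDMB}, $D_g$ bounds $\|\nabla_xV(x;t)\|_\infty$ uniformly in $x\in D$ and $t$.
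\end{assumption}

\begin{assumption}\label{as:u}
The set $D\subseteq[0,r]^d$ is compact and convex. The paths of $U$ are differentiable, and there are $a,b>0$ such that, for all $M>0$ and $j=1,\ldots,d$,
\[
\Pr\Big\{\sup_{x\in D}|\partial_jU(x)|>M\Big\}\le a\,e^{-(M/b)^2}.
\]
\end{assumption}

\begin{assumption}\label{as:tv}
The drifts $\Delta_n:=\max_{x\in D}|V(x;t_n)-V(x;t_{n-1})|$, $n\ge2$, are at most $\Delta<\infty$.
\end{assumption}

\begin{assumption}\label{as:m}
There is $\eta\in[0,1)$ such that step {\bf[S2]} achieves, at every round,
\[
\varphi_n^*-\varphi_n(x_n)\le\eta\,\big(\varphi_n^*-\varphi_n(x_{n-1})\big).
\]
\end{assumption}

From Assumption~\ref{as:v}, the proof uses only the gradient bound $D_g$. The instantaneous and the cumulative regret are
\[
r_n:=f_n^*-f_n(x_n),\qquad R_T:=\sum_{n=1}^Tr_n .
\]

\begin{theorem}[Regret bound]\label{th:main}
Suppose that Assumptions~\ref{as:v}--\ref{as:m} hold. Fix $\delta\in(0,1)$ and run \ALGO\ with\footnote{As in~\cite{SDMB}, the parameters are understood to make the formulas meaningful: $2da>\delta$ and $\beta_1\ge0$.}
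\[
\beta_n=2\log\frac{2\pi^2n^2}{3\delta}+2d\log\Big(dn^2br\sqrt{\log(4da/\delta)}\Big).
\]
There is a constant $C_3$, depending only on $a,b,d,r,\delta,\sigma,\eta$ and $D_g$, such that
\begin{equation}\label{eq:main}
\Pr\Big\{R_T\le\sqrt{C_1T\beta_T\gamma_T}+C_2+C_3+G_T\ \text{ for all }T\ge1\Big\}\ge1-\delta,
\end{equation}
where
\begin{gather*}
C_1=\frac{8}{\log(1+\sigma^{-2})},\qquad
C_2=\frac{2D_g}{b\sqrt{\log(2da/\delta)}}+\frac{L}{db^2\log(2da/\delta)}+2,\\
G_T=2\sum_{n=1}^T\sum_{z=1}^{n-1}\eta^z\Delta_{n-z+1}\le\frac{2\Delta\eta T}{1-\eta}.
\end{gather*}
In particular, $R_T=O^*(\sqrt{dT\gamma_T})+O(T)$ with probability at least $1-\delta$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{ap}.

\smallskip
The constant $C_3$ takes the place of the $O^*(1)$ term of~\cite{SDMB}. It serves all kernels that satisfy Assumption~\ref{as:u} with the given $a,b$, and the value we obtain can be exponentially large in the parameters. For finite horizons, the explicit inequality~\eqref{eq:explicit} is more informative. There, the interaction between learning and inexact optimization costs at most $\frac{\eta}{1-\eta}\frac{C_1}{2\sigma}\sqrt{\beta_T}\,\gamma_T$.

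\begin{remark}\label{rem:c1}
In~\cite{SDMB}, $C_1$ is printed with $\sigma^{-1}$ in place of $\sigma^{-2}$. This is a misprint. The constant is quoted there from~\cite[Theorem~2 and Lemma~5.4]{SKKS}, where the exponent is $-2$. Moreover, with exponent $-1$ the quoted inequality (Lemma~\ref{lem:info} below) fails for $T=1$, $k(x,x)\equiv1$ and $\sigma>1$. For $\sigma\le1$, \eqref{eq:main} also implies the bound as printed. For $\sigma>1$, we claim it with the corrected constant.
\end{remark}

The specialization in~\cite[Theorem~2]{SDMB} follows at once.

\begin{theorem}[Squared exponential kernels]\label{th:se}
In the setting of Theorem~\ref{th:main}, let $k$ be a squared exponential kernel. Then $R_T=O^*(\sqrt{dT(\log T)^{d+1}})+O(T)$ with probability at least $1-\delta$.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{ap}.

\subsection{Vanishing changes}

The drift enters~\eqref{eq:main} only through $G_T\le\frac{2\eta}{1-\eta}\sum_{n=2}^T\Delta_n$. Thus $G_T=o(T)$ if $\Delta_n\to0$, and the average regret then tends to zero whenever $\gamma_T\log T=o(T)$. If $\Delta_n=O(1/\sqrt n)$, then $G_T=O(\sqrt T)$ and the bound has the order of the static one, as in~\cite[Theorem~3]{SDMB}.

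\section{Conclusions}\label{sec:con}

The regret of \ALGO\ can be bounded without knowing how fast the surrogate converges, or how well its maximum is tracked. It is enough that the surrogate is optimistic, and that an observation cannot lower it much at the point where the observation is taken. No spectral information on the kernel is needed for either fact.

\appendix
\numberwithin{equation}{section}

\section{Proof of Theorems~\ref{th:main} and~\ref{th:se}}\label{ap}

\subsection{Preliminaries}

Write $s_n:=\sigma_{n-1}(x_n)\le1$ and $S_T:=\sum_{n=1}^Ts_n^2$, and set
\[
M:=b\sqrt{\log(4da/\delta)},\qquad B:=dr(D_g+M),\qquad \tau_n:=drMn^2,\qquad \alpha_n:=2\log\frac{2\pi^2n^2}{3\delta}.
\]
Then $\beta_n=\alpha_n+2d\log\tau_n$, both $\alpha_n$ and $\beta_n$ increase with $n$, and
\begin{equation}\label{eq:sums}
\sum_{n\ge1}e^{-\alpha_n/2}=\frac\delta4,\qquad
\sum_{n\ge1}\frac B{\tau_n}=\frac{\pi^2}6\Big(1+\frac{D_g}M\Big)\le C_2 .
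\end{equation}
Let $n_0\ge1$ be the first index with $\tau_{n_0}\ge1$, so that $\alpha_n\le\beta_n$ for $n\ge n_0$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, we have $r_n\le B$ for all $n\ge1$ and, for all $n\ge n_0$,
\begin{align}
f_n^*-\varphi_n^*&\le B/\tau_n,\label{eq:opt}\\
0\le\hat U_n(x_n)-U(x_n)&\le(\sqrt{\beta_n}+\sqrt{\alpha_n})\,s_n,\label{eq:width}\\
\hat U_n(x_n)-\hat U_{n+1}(x_n)&\le2\sqrt{\beta_n}\,s_n^2/\sigma.\label{eq:drop}
\end{align}
\end{lemma}

\begin{proof}
For $n\ge n_0$, cut $[0,r]^d$ into $\lceil\tau_n/2\rceil^d\le\tau_n^d$ equal cubes, and let $D_n$ consist of the projections of their centers onto $D$. The projection is non-expansive, so every point of $D$ is within Euclidean distance $r\sqrt d/\tau_n$ of $D_n$. Consider four events:
\begin{itemize}
\item[(i)] $\sup_D|\partial_jU|\le M$ for all $j$;
\item[(ii)] $U\le\hat U_n$ on $D_n$, for all $n\ge n_0$;
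\item[(iii)] $|U(x_n)-\mu_{n-1}(x_n)|\le\sqrt{\alpha_n}\,s_n$ for all $n$;
\item[(iv)] $|\xi_n|\le\sqrt{\alpha_n}$ for all $n$, where $\xi_n:=(y_n-\mu_{n-1}(x_n))/\sqrt{\sigma^2+s_n^2}$.
\end{itemize}
Event (i) fails with probability at most $dae^{-(M/b)^2}=\delta/4$. Given the first $n-1$ observations, $x_n$ is fixed, $U(x)\sim N(\mu_{n-1}(x),\sigma_{n-1}^2(x))$ for each $x$, and $\xi_n\sim N(0,1)$. A standard normal $Z$ satisfies $\Pr\{|Z|>c\}\le e^{-c^2/2}$ for $c\ge0$, and $|D_n|e^{-\beta_n/2}\le e^{-\alpha_n/2}$. Hence each of (ii)--(iv) fails at round $n$ with probability at most $e^{-\alpha_n/2}$. By~\eqref{eq:sums}, all four events hold with probability at least $1-\delta$. Assume that they do.

By (i), $f_n$ is Lipschitz on the convex set $D$ with constant $\sqrt d\,(D_g+M)=B/(r\sqrt d)$. As $D$ has diameter at most $r\sqrt d$, this gives $r_n\le B$. Together with (ii), it also gives
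\[
\varphi_n^*\ge\max_{D_n}\varphi_n\ge\max_{D_n}f_n\ge f_n^*-B/\tau_n,
\]
which is~\eqref{eq:opt}. Next, \eqref{eq:width} follows from (iii) and $\alpha_n\le\beta_n$.

Finally, conditioning the scalar $U(x_n)\sim N(\mu_{n-1}(x_n),s_n^2)$ on $y_n=U(x_n)+\varepsilon_n$ yields
\begin{equation}\label{eq:scalar}
\mu_n(x_n)=\mu_{n-1}(x_n)+v_n\xi_n,\qquad\sigma_n^2(x_n)=s_n^2-v_n^2,\qquad
v_n:=\frac{s_n^2}{\sqrt{\sigma^2+s_n^2}}\le\frac{s_n^2}\sigma .
\end{equation}
In particular, $\sigma_n(x_n)\ge s_n-v_n$. By (iv) and $\alpha_n\le\beta_n\le\beta_{n+1}$,
\[
\hat U_{n+1}(x_n)\ge\mu_{n-1}(x_n)-\sqrt{\beta_n}\,v_n+\sqrt{\beta_n}\,(s_n-v_n)=\hat U_n(x_n)-2\sqrt{\beta_n}\,v_n,
\]
which proves~\eqref{eq:drop}.
\end{proof}

\begin{lemma}[{\cite[Lemmas~5.3 and~5.4]{SKKS}}]\label{lem:info}
For every $T\ge1$, $4S_T\le C_1\gamma_T$.
\end{lemma}

\begin{proof}
By~\eqref{eq:var}, the Schur complement of $\mathbf{K}_{n-1}+\sigma^2\mathbf{I}$ in $\mathbf{K}_n+\sigma^2\mathbf{I}$ is $\sigma^2+s_n^2$. Since the logarithm is concave and $s_n^2\in[0,1]$,
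\[
S_T\log(1+\sigma^{-2})\le\sum_{n=1}^T\log(1+\sigma^{-2}s_n^2)=\log\det(\mathbf{I}+\sigma^{-2}\mathbf{K}_T)\le2\gamma_T.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
We work on the event of Lemma~\ref{lem:event} and follow the possibly negative quantity
\[
g_n:=f_n^*-\varphi_n(x_n)=r_n-\big(\hat U_n(x_n)-U(x_n)\big).
\]
By~\eqref{eq:width}, $g_{n_0}\le r_{n_0}\le B$.

\smallskip
\emph{Step 1: the recursion.} Let $n>n_0$. Assumption~\ref{as:m} says that $\varphi_n(x_n)\ge(1-\eta)\varphi_n^*+\eta\,\varphi_n(x_{n-1})$, that is,
\[
g_n\le(1-\eta)(f_n^*-\varphi_n^*)+\eta\,\big(f_n^*-\varphi_n(x_{n-1})\big).
\]
The first bracket is bounded by~\eqref{eq:opt}. For the second, the definition of $\Delta_n$ and~\eqref{eq:drop} give
\[
f_n^*\le f_{n-1}^*+\Delta_n,\qquad
\varphi_n(x_{n-1})\ge\varphi_{n-1}(x_{n-1})-\Delta_n-2\sqrt{\beta_{n-1}}\,s_{n-1}^2/\sigma .
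\]
Therefore, with $\rho:=2\eta/((1-\eta)\sigma)$,
\begin{equation}\label{eq:rec}
g_n\le\eta\,g_{n-1}+2\eta\Delta_n+(1-\eta)\Big(\frac B{\tau_n}+\rho\sqrt{\beta_{n-1}}\,s_{n-1}^2\Big).
\end{equation}

\smallskip
\emph{Step 2: summation.} Let $T\ge n_0$. When~\eqref{eq:rec} is unrolled and summed up to $T$, a term that enters at round $n$ receives the weight $w_n:=1+\eta+\cdots+\eta^{T-n}\le1/(1-\eta)$. Exchanging the two sums in $G_T$ shows that $G_T=\sum_{n=2}^T2\eta\Delta_nw_n$. Using~\eqref{eq:sums}, we get
\[
\sum_{n=n_0}^Tg_n\le\frac B{1-\eta}+G_T+C_2+\rho\sqrt{\beta_T}\,S_T .
\]
The rounds before $n_0$ cost at most $B$ each. For the others, $r_n\le g_n+(\sqrt{\beta_T}+\sqrt{\alpha_T})s_n$ by~\eqref{eq:width}, and $\sum_{n\le T}s_n\le\sqrt{TS_T}$ by the Cauchy--Schwarz inequality. With $C_0:=B(n_0-1)+B/(1-\eta)$, it follows that
\begin{equation}\label{eq:explicit}
R_T\le(\sqrt{\beta_T}+\sqrt{\alpha_T})\sqrt{TS_T}+\rho\sqrt{\beta_T}\,S_T+C_0+C_2+G_T .
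\end{equation}

\smallskip
\emph{Step 3: absorbing the second term.} All terms on the right of~\eqref{eq:explicit} are nonnegative, and we also know that $R_T\le BT$. So the second term may be replaced by
\[
\min\big\{\rho\sqrt{\beta_T}\,S_T,\ BT\big\}\le\sqrt{\rho B}\,\beta_T^{1/4}\sqrt{TS_T},
\]
where the minimum is bounded by the geometric mean. Since $\beta_T\to\infty$ and $\alpha_T/\beta_T\to1/(d+1)<1$, there is $T_0\ge n_0$, depending only on the parameters listed in the theorem, such that
\[
\sqrt{\alpha_T}+\sqrt{\rho B}\,\beta_T^{1/4}\le\sqrt{\beta_T}\qquad\text{for all }T\ge T_0 .
\]
For these $T$, by Lemma~\ref{lem:info},
\[
R_T\le2\sqrt{T\beta_TS_T}+C_0+C_2+G_T\le\sqrt{C_1T\beta_T\gamma_T}+C_0+C_2+G_T .
\]
For $T<T_0$ we have $R_T\le BT_0$. Hence~\eqref{eq:main} holds with $C_3:=C_0+BT_0$. The bound on $G_T$ follows from $w_n\le1/(1-\eta)$ and $\Delta_n\le\Delta$, and the last assertion from $\beta_T=O(d\log T)$.
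\end{proof}

\begin{remark}
This remark is not used in the proof. Inequality~\eqref{eq:drop} replaces~\cite[Lemma~4]{SDMB}, which states that $\sum_{n=2}^T\max_D|\hat U_n-\hat U_{n-1}|=O^*(1)$. The argument given for that lemma obtains $|\mu_n-\mu_{n-1}|=O(1/n^2)$ from a large-sample approximation of the posterior mean~\cite[Section~7.1]{RW}. The actual posterior mean does not satisfy this rate uniformly on $D$. Indeed, if $k(x,x)\equiv1$, then $\mathbf{K}_n\succeq\mathbf{k}_n(x)\mathbf{k}_n(x)^{\mathsf T}$ and $\|\mathbf{k}_n(x)\|_2^2\le n$, so~\eqref{eq:var} gives $\sigma_n^2(x)\ge\sigma^2/(\sigma^2+n)$. By~\eqref{eq:scalar}, the increment at $x_n$ is then conditionally Gaussian with standard deviation at least a constant times $1/n$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:se}}

\begin{proof}
For a squared exponential kernel on a compact convex subset of $\mathbf{R}^d$, one has $\gamma_T=O((\log T)^{d+1})$ by~\cite[Theorem~5]{SKKS}. Insert this into Theorem~\ref{th:main}.
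\end{proof}

\end{document}
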